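# Complexities of Linear Optimization Oracle Methods over Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization over a compact convex set that is accessed only through a linear optimization oracle (LOO). Weak proximal oracles (WPOs) give much faster rates than LOOs under quadratic growth, but cheap implementations are known only for a few explicit families of sets. We give one Frank-Wolfe method that knows nothing about the feasible set and needs $O(d\log(d/\epsilon))$ LOO calls, where $d$ is a local statistical dimension of the nearly optimal points.

This has two consequences. First, for every compact convex set $\mathcal Q$, the worst-case LOO complexity over its convex subsets is given by the approximate Carathéodory number of $\mathcal Q$, up to logarithmic factors in the number of calls and in the accuracy. This holds for both smooth and nonsmooth objectives. Second, every compact convex set has a WPO with additive error $\epsilon$ that costs $O(\delta\log(\delta/\epsilon))$ LOO calls, where $\delta$ bounds the statistical dimension of the tangent cones at optimal solutions. The resulting linear rate does not depend on the ambient dimension, on facial constants, or on strict complementarity.

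## 1 Introduction

We study the problem
$$f^*:=\min_{x\in\mathcal K}f(x),\tag{1}$$
where $\mathcal K\subset\mathbb R^n$ is nonempty, compact and convex, with Euclidean diameter at most $D$, and $f:\mathbb R^n\to\mathbb R$ is convex. We write $\mathcal X^*$ for the set of minimizers and $\mathcal L_\Delta:=\{x\in\mathcal K: f(x)\le f^*+\Delta\}$. There are two regimes.

- In the *smooth case*, $\nabla f$ is $\beta$-Lipschitz.
- In the *nonsmooth case*, subgradients at points of $\mathcal K$ have norm at most $G$.

Some results also assume quadratic growth, that is, $f(x)-f^*\ge\frac\alpha2\operatorname{dist}(x,\mathcal X^*)^2$ on $\mathcal K$. In the smooth case we then put $\kappa:=\beta/\alpha$ and assume $\kappa\ge1$.

A method receives a point $x_{\rm in}\in\mathcal K$ and an oracle $\mathrm{LOO}(w)\in\arg\min_{v\in\mathcal K}\langle w,v\rangle$. As in the lower bounds of Garber [6], we count only calls to the oracle for the set. The notation $\tilde O$ hides logarithmic factors.

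For general sets there are two kinds of upper bounds. Frank-Wolfe methods need $O(\beta D^2/\epsilon)$ calls in the smooth case [12] and $O(G^2D^2/\epsilon^2)$ calls in the nonsmooth case [21]. Cutting-plane methods applied to the dual need $\tilde O(n)$ calls; see [17, 20] and also [23]. On the simplex these bounds are essentially tight, because a good solution may require many vertices [6, 12, 15].

Faster rates have been found one family at a time. The linear rates for polytopes depend on the dimension and on facial constants [9, 14]. The dimension can be avoided for special polytopes [10], under strict complementarity [7, 11], and for the spectrahedron [8].

Garber [6] studies a more abstract route. Given $y$, a *weak proximal oracle* returns $x\in\mathcal K$ with $\|x-y\|\le\|x^*-y\|$ for all $x^*\in\mathcal X^*$. Under quadratic growth, about $\kappa\log(1/\epsilon)$ WPO calls suffice in the smooth case and about $G^2/(\alpha\epsilon)$ in the nonsmooth case, and [6] proves that both bounds are nearly tight. Its three implementations of a WPO use explicit structure: symmetry under permutations, unitary invariance, or a vertex solution of a $0/1$ polytope. This leaves the following question.

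> *Which property of a convex set determines the number of linear optimization calls, and when can these calls replace a weak proximal oracle?*

Our answer uses the following quantities. Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^n$.

**Definition 1 (Carathéodory number).** For a compact convex set $\mathcal Q$ and $r>0$, let $\operatorname{car}(\mathcal Q,r)$ be the least positive integer $m$ with this property: for every finite $V\subseteq\mathcal Q$, every point of $\operatorname{conv}V$ is within distance $r$ of a convex combination of at most $m$ points of $V$.

Carathéodory's theorem gives $\operatorname{car}(\mathcal Q,r)\le n+1$. Averaging independent samples (Maurey's argument) gives
$$\operatorname{car}(\mathcal Q,r)\le 1+\operatorname{diam}(\mathcal Q)^2/r^2.\tag2$$

**Definition 2 (statistical and local dimension).** For $z\in\mathcal K$, let $\mathcal T(z)$ be the closed cone generated by $\mathcal K-z$. Its statistical dimension [1] is
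$$\delta(z):=\mathbb E\Big[\Big(\max_{u\in\mathcal T(z),\,\|u\|\le1}\langle\xi,u\rangle\Big)^2\Big].$$
The local dimension of a compact convex set $\mathcal S$ at scale $r$ is
$$\dim_r(\mathcal S):=\frac1{r^2}\sup_{x\in\mathcal S}\mathbb E\Big[\Big(\max_{y\in\mathcal S,\,\|y-x\|\le r}\langle\xi,y-x\rangle\Big)^2\Big],\qquad \dim_r(\emptyset):=0.$$

Our main result, Theorem 3, states that if $\dim_{\sqrt{\Delta/\beta}}(\mathcal L_\Delta)\le d$ for all $\Delta\ge\epsilon$, where $d\ge1$, then
$$O\big(d\log(2+d\beta D^2/\epsilon)\big)$$
LOO calls suffice. The method is deterministic, and its only parameters are $\beta$ and $\epsilon$. It is a fully corrective Frank-Wolfe method with a volumetric regularizer on the weights. In particular, it calls the LOO only on gradients at feasible points. Table 1 lists the consequences.

**Table 1.** Simplified bounds. All entries count LOO calls unless marked otherwise. The first two rows hide logarithmic factors both outside and inside $\operatorname{car}$.

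| Setting | Known | New |
|---|---|---|
| Smooth, any $\mathcal K\subseteq\mathcal Q$ | $\tilde O(\min\{n,\beta D^2/\epsilon\})$ | $\operatorname{car}(\mathcal Q,\sqrt{\epsilon/\beta})$, tight for every $\mathcal Q$ |
| Nonsmooth, any $\mathcal K\subseteq\mathcal Q$ | $\tilde O(\min\{n,G^2D^2/\epsilon^2\})$ | $\operatorname{car}(\mathcal Q,\epsilon/G)$, tight for every $\mathcal Q$ |
| One WPO call, $\delta(x^*)\le\delta$ | special sets only | $O(\delta\log(\delta/\epsilon))$ |
| Smooth, quadratic growth | $O(\kappa\log(1/\epsilon))$ WPO calls | $O(\kappa\delta\log(\kappa\delta/\epsilon))$ |
| Nonsmooth, quadratic growth | $O(G^2/(\alpha\epsilon))$ WPO calls | $\tilde O(\delta G^2/(\alpha\epsilon))$ |

Several ingredients come from earlier work. The dual of our correction step is a regularized form of the inscribed-ellipsoid method of Tarasov, Khachiyan and Erlikh [20], and Lemma 3 adapts the volume inequality behind that method [13]. The same penalty on the ellipsoid appears in confidence-weighted learning [5]. Its stationarity condition defines regularized $\ell_1$ Lewis weights [3].

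The closest results in spirit concern other problems. Li and Siegel [16] bound the error of orthogonal greedy approximation by entropy numbers, but their iterates need not lie in the convex hull. Pilanci and Wainwright [18] bound sketch sizes by widths of tangent cones. Carathéodory numbers have been bounded using Frank-Wolfe methods [4] and discrepancy [19], whereas we bound oracle complexity by Carathéodory numbers.

The results have two limitations. They concern oracle complexity, and the correction step, a convex problem in as many weights as there are stored points, is assumed to be solved exactly. Also, optimality is over all convex subsets of $\mathcal Q$, so a method that knows $\mathcal K$ or uses its curvature can be faster [8, 24]. For example, a vertex of the cube has $\delta=n/2$, although a WPO for it costs one LOO call [6, 11].

### 1.1 Representative bounds on the local dimension

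Theorem 3 needs to control only the part of $\mathcal L_\Delta$ that lies in the convex hull of the oracle's answers. The next lemma gives five such bounds. Its proof is in the appendix.

**Lemma 1.** Let $V\subseteq\mathcal K$ have at most $T$ points, let $\mathcal S\subseteq\operatorname{conv}V$ be compact and convex, and let $r>0$.

(a) $\dim_r(\mathcal S)\le n$.

(b) If every point of $\mathcal S$ is within distance $\rho$ of some $z\in\mathcal K$ with $\delta(z)\le\delta$, then $\dim_r(\mathcal S)\le4(1+\rho/r)^2\delta$.

(c) For $0<\rho\le r$, we have $\dim_r(\mathcal S)\le32\operatorname{car}(\mathcal K,\rho)\log(2T)+2T\rho^2/r^2$.

(d) Let $0<a<2$. If, for every $\eta>0$, the set $\mathcal K$ can be covered by at most $\exp((R/\eta)^a)$ balls of radius $\eta$, then $\dim_r(\mathcal S)\le1+C_a(R/r)^a$, where $C_a$ depends only on $a$.

(e) In the smooth case, let $\mathcal A$ be an $m$-dimensional affine subspace containing some $x^*\in\mathcal X^*$. Suppose that $\langle\nabla f(x^*),v-x^*\rangle\ge\sigma>0$ for all $v\in V\setminus\mathcal A$. If $\mathcal S\subseteq\mathcal L_\Delta$ and $r^2=\Delta/\beta$, then $\dim_r(\mathcal S)\le2m+32\beta D^2\log(2T)/\sigma$.

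**Structured solutions.** The quantity $\delta(z)$ is essentially the number of Gaussian measurements needed to identify $z$ within $\mathcal K$ [1]. It is $O(s\log(en/s))$ at an $s$-sparse boundary point of the $\ell_1$ ball, and $O(r(n_1+n_2))$ at a rank-$r$ boundary point of the nuclear norm ball in $\mathbb R^{n_1\times n_2}$ [1, 2]. It is invariant under rotations and cannot increase when $\mathcal K$ shrinks. By (b), every such recovery bound gives a convergence rate for all convex subsets containing the solution, even in an unknown basis.

**Sets with small entropy.** Under (d), Theorem 3 gives $\tilde O(1+(\beta R^2/\epsilon)^{a/2})$ calls for every smooth convex objective. Up to logarithms, the error after $T$ calls is $T^{-2/a}$ in place of $T^{-1}$, with no growth condition.

**Strict complementarity.** Suppose the LOO returns extreme points, and every extreme point outside an $m$-dimensional face containing $x^*$ satisfies the inequality in (e). Then $\tilde O(1+m+\beta D^2/\sigma)$ calls suffice. Unlike the linear rates in [7, 11], this bound requires neither a polytope nor quadratic growth, and it contains no facial constants.

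### 1.2 Organization of the paper

Section 2 proves two lower bounds (Theorems 1 and 2). Section 3 presents the method and the main upper bound (Theorem 3). Section 4 shows that the method matches Theorem 1 for every $\mathcal Q$ (Theorem 4), implements a WPO (Theorem 5), and attains the WPO rates up to a factor $\tilde O(\delta)$ (Theorem 6).

## 2 Lower Bounds

Define the resolution associated with accuracy $\epsilon$ by
$$r_\epsilon:=\sqrt{2\epsilon/\beta}\ \text{ in the smooth case},\qquad r_\epsilon:=\epsilon/G\ \text{ in the nonsmooth case}.$$
The first bound is the sparsity argument of [12, 15], stated for an arbitrary set.

**Theorem 1 (The sparsity bound).** Let $\mathcal Q$ be compact and convex. Consider a possibly randomized method whose output is almost surely feasible on every instance with $\mathcal K\subseteq\mathcal Q$. In each regime there is such an instance on which, almost surely, the method either makes at least $\operatorname{car}(\mathcal Q,r_\epsilon)-1$ LOO calls or has error greater than $\epsilon$.

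*Proof.* Let $m=\operatorname{car}(\mathcal Q,r_\epsilon)$, and assume $m\ge2$. There are a finite set $V\subseteq\mathcal Q$ and a point $y\in\operatorname{conv}V$ at distance greater than $r_\epsilon$ from every convex combination of $m-1$ points of $V$. Take $\mathcal K=\operatorname{conv}V$ and $x_{\rm in}\in V$. Let $f(x)$ be $\frac\beta2\|x-y\|^2$ or $G\|x-y\|$, according to the regime. The LOO returns the first minimizer in a fixed ordering of $V$.

Suppose a run makes at most $m-2$ calls. Let $U$ consist of $x_{\rm in}$ and the answers. With the same random bits, the same run occurs for the feasible set $\operatorname{conv}U$. There are finitely many choices of $U$, so almost surely the output lies in $\operatorname{conv}U$. Since $|U|\le m-1$, its error exceeds $\epsilon$. ∎

The second bound shows that the product $\kappa\delta$ in Table 1 is necessary, up to a logarithm, for methods of Frank-Wolfe type.

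**Theorem 2 (Quadratic growth).** Fix integers $s\ge1$ and $\kappa\ge2$, and let $\beta=\kappa\alpha$. Consider a deterministic method that queries $f$ and $\nabla f$, and produces its output, only in the convex hull of $x_{\rm in}$ and the LOO answers received so far. There is a smooth instance with $\alpha$-quadratic growth and $\delta(x^*)=O(s\log\kappa)$ on which it needs at least $(\kappa-1)s$ calls to reach error $\alpha/(2s)$.

*Proof.* Let $\mathcal K$ be the unit simplex in dimension $n=\kappa s$. Let $x_{\rm in}$ and all LOO answers be vertices. For $H\subset[n]$ with $|H|=s$, let $\bar x_H$ be the average of the entries of $x_H$, and define
$$f_H(x)=\tfrac\beta2\|x_{H^c}\|^2+\tfrac\alpha2\|x_H-\bar x_H\mathbf 1\|^2.$$
This function is $\beta$-smooth and vanishes at $x^*=\mathbf 1_H/s$. For $x\in\mathcal K$, Cauchy–Schwarz gives
$$\|x-x^*\|^2=\|x_{H^c}\|^2+\|x_H-\bar x_H\mathbf 1\|^2+\frac{(\mathbf 1^\top x_{H^c})^2}{s}\le\frac2\alpha f_H(x).$$
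The simplex lies in the $\ell_1$ ball, so $\delta(x^*)=O(s\log\kappa)$.

Run the method on $\frac\beta2\|x\|^2$ for up to $n-s-1$ calls, and choose $H$ among the indices of the vertices it has not seen. On points with $x_H=0$, the two objectives have equal values and gradients, so the run on $f_H$ is the same. Every feasible point with $x_H=0$ has $f_H(x)>\beta/(2n)=\alpha/(2s)$. ∎

## 3 The LOO-based Upper Bound

In this section $f$ is smooth, and no growth condition is assumed. The proof uses a potential that rises by a constant whenever a point is stored. The potential can be large only if a sublevel set contains a zonotope of large local dimension.

### 3.1 The correction step

For $v\in\mathbb R^n$ write $\tilde v=(v,1)$. We identify an affine function $\ell$ with the vector satisfying $\ell(v)=\langle\ell,\tilde v\rangle$. Let $P=\operatorname{diag}(1,\dots,1,0)$ have order $n+1$. For $S\succ0$ of the same order, put
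$$\|\tilde v\|_S:=\sqrt{\tilde v^\top S\tilde v},\qquad\omega(S):=\langle P,S\rangle-n-\log\det S.$$

Fix a finite nonempty $V\subseteq\mathcal K$ and $\mu>0$, and let $\gamma:=\sqrt{2\beta/\mu}$. For a probability vector $p$ on $V$, write $x_p=\sum_vp_vv$ and define
$$\Phi(p,S):=\gamma\sum_{v\in V}p_v\|\tilde v\|_S+\omega(S)-\frac{f(x_p)-f^*}{\mu},\qquad\Psi(V,\mu):=\max_p\min_S\Phi(p,S).\tag3$$

A saddle point exists. Indeed, write $S=B^2$ with $B\succ0$. Then $\Phi$ is concave in $p$ and convex in $B$. Some weight is at least $1/|V|$, and $\|BP\|_F+\|B\tilde v\|$ is a norm in $B$ for each $v$. Hence $\Phi\to\infty$, uniformly in $p$, as $B$ becomes unbounded or singular. We may therefore apply the minimax theorem on a compact convex set of matrices $B$. The constant $f^*$ does not affect the saddle points, so the algorithm does not need it.

---

**Algorithm 1.** Volumetric Frank-Wolfe method

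**Input:** $x_{\rm in}\in\mathcal K$, $\beta$, $\epsilon$.

1. Set $v_0\gets\mathrm{LOO}(\nabla f(x_{\rm in}))$, $V\gets\{v_0\}$ and $\mu\gets\frac\beta2\|v_0-x_{\rm in}\|^2$. If $\mu\le\epsilon$, return $v_0$.
2. Repeat:
   - Compute a saddle point $(p,S)$ of (3). Set $x\gets x_p$ and $\nu\gets\frac\gamma2\sum_{v\in V}p_v\|\tilde v\|_S$.
   - Set $v^+\gets\mathrm{LOO}(\nabla f(x))$ and $g\gets\langle\nabla f(x),x-v^+\rangle$.
   - If $g\le\epsilon$, return $x$.
   - If $g>2\mu\nu$, add $v^+$ to $V$. Otherwise set $\mu\gets\mu/2$.

---

In the next three lemmas, $(p,S)$ is a saddle point for $(V,\mu)$, and $x,\nu$ are as in the algorithm.

Call a pair $(\ell',S')$ *feasible for $V$* if $\|\tilde v\|_{S'}\le\ell'(v)$ for all $v\in V$. This means that the ellipsoid with center $\ell'$ and shape $S'$ consists of affine functions that are nonnegative on $V$. Define
$$J(\ell',S'):=\omega(S')+\phi(\ell'),\qquad\phi(\ell'):=\sup_{u\in\mathbb R^n}\Big\{\gamma\ell'(u)-\frac{f(u)-f^*}{\mu}\Big\}.$$

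**Lemma 2.** The minimum of $J$ over pairs feasible for $V$ equals $\Psi(V,\mu)$. It is attained at $(\ell,S)$, where
$$\ell(u):=\frac{\langle\nabla f(x),u-x\rangle+2\mu\nu}{\gamma\mu}.$$
In particular,
$$\langle\nabla f(x),x-u\rangle\le2\mu\nu\qquad\text{for all }u\in\operatorname{conv}V.\tag4$$

*Proof.* Every feasible pair satisfies
$$\Psi(V,\mu)\le\Phi(p,S')\le\gamma\ell'(x)+\omega(S')-\frac{f(x)-f^*}\mu\le J(\ell',S').$$
First-order optimality of $p$ for $\Phi(\cdot,S)$ gives, for every $v\in V$,
$$\gamma\|\tilde v\|_S-\langle\nabla f(x),v\rangle/\mu\le2\nu-\langle\nabla f(x),x\rangle/\mu.$$
Thus $(\ell,S)$ is feasible, which also implies (4). By convexity, the supremum defining $\phi(\ell)$ is attained at $u=x$. Hence $J(\ell,S)=\Phi(p,S)$. ∎

**Lemma 3.** If $\langle\nabla f(x),x-v^+\rangle\ge2\mu\nu$, then $\Psi(V\cup\{v^+\},\mu)\ge\Psi(V,\mu)+1/5$.

*Proof.* Let $(\ell,S)$ and $(\ell',S')$ be the optimal pairs from Lemma 2 for $V$ and $V\cup\{v^+\}$, with values $\Psi$ and $\Psi'$. The hypothesis says that $\ell(v^+)\le0$.

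Put $\bar\ell=(\ell+\ell')/2$ and $e=(\ell'-\ell)/2$. The conjugate of $f$ is $1/\beta$-strongly convex, and $\gamma^2\mu/\beta=2$. So $\phi$ is $2$-strongly convex in its first $n$ coordinates and linear in the last one, which gives
$$\phi(\bar\ell)\le\tfrac12\big(\phi(\ell)+\phi(\ell')\big)-\|Pe\|^2.\tag5$$

Write $S=RR^\top$ and $S'=R\Theta^2R^\top$, with $R$ invertible and $\Theta=\operatorname{diag}(\theta_i)\succ0$. Define
$$S_1:=R\Theta R^\top+ee^\top,\qquad S_2:=R\Big(\frac{I+\Theta}2\Big)^2R^\top.$$
Both $(\bar\ell,S_1)$ and $(\bar\ell,S_2)$ are feasible for $V$. To see this, fix $v\in V$ and put $z=R^\top\tilde v$. Then $\|z\|\le\ell(v)$ and $\|\Theta z\|\le\ell'(v)$. Thus $\|\tilde v\|_{S_2}\le\bar\ell(v)$, and
$$\|\tilde v\|_{S_1}^2=z^\top\Theta z+e(v)^2\le\ell(v)\ell'(v)+e(v)^2=\bar\ell(v)^2.$$

Both $\Theta$ and $((I+\Theta)/2)^2$ are at most $(I+\Theta^2)/2$. Moreover, the term $\langle P,ee^\top\rangle$ cancels the last term of (5). Lemma 2 and the determinant formula for a rank-one update now give
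$$\Psi\le J(\bar\ell,S_1)\le\frac{\Psi+\Psi'}2-\log\big(1+e^\top(R\Theta R^\top)^{-1}e\big),\tag6$$
$$\Psi\le J(\bar\ell,S_2)\le\frac{\Psi+\Psi'}2-\sum_i\log\frac{(1+\theta_i)^2}{4\theta_i}.\tag7$$

Every summand in (7) is nonnegative. If some $\theta_i\le1/2$, the sum is at least $\log(9/8)$.

Otherwise, put $z=R^\top\tilde v^+$. Since $\ell(v^+)\le0$, we have $2e(v^+)\ge\ell'(v^+)\ge\|\Theta z\|$. By Cauchy–Schwarz,
$$e^\top(R\Theta R^\top)^{-1}e\ge\frac{e(v^+)^2}{z^\top\Theta z}\ge\frac{z^\top\Theta^2z}{4z^\top\Theta z}\ge\frac18,$$
so the logarithm in (6) is at least $\log(9/8)$.

In both cases $\Psi'-\Psi\ge2\log(9/8)>1/5$. ∎

### 3.2 The effective dimension

For the saddle point $(p,S)$, define
$$s_v:=\|\tilde v\|_S,\qquad A:=\frac\gamma2\sum_{v\in V}\frac{p_v}{s_v}(v-x)(v-x)^\top,\qquad k:=\operatorname{tr}\big(A(I+A)^{-1}\big).$$
We first show that $k$ controls the potential.

**Lemma 4.** We have $\nu\le1+k$, and
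$$(v-x)^\top(I+A)^{-1}(v-x)\le s_v^2\qquad\text{for all }v\in V,\tag8$$
$$\Psi(V,\mu)\le2+\log\frac\beta{2\mu}+k\Big(2+\log\Big(1+\frac{\beta D^2}{2\mu}\Big)\Big).\tag9$$
If $V=\{x\}$, then $\Psi(V,\mu)=2+\log\frac\beta{2\mu}-(f(x)-f^*)/\mu$.

*Proof.* A translation of $\mathbb R^n$ changes $S$ by a congruence that preserves its determinant and its leading $n\times n$ block. We may therefore assume $x=0$. Stationarity in $S$ reads
$$S^{-1}=M:=P+\frac\gamma2\sum_v\frac{p_v}{s_v}\tilde v\tilde v^\top=\begin{pmatrix}I+A&*\\ *&q\end{pmatrix},\qquad q:=\frac\gamma2\sum_v\frac{p_v}{s_v}.\tag{10}$$
Restricting the formula $z^\top M^{-1}z=\max_w\{2\langle w,z\rangle-w^\top Mw\}$ to either block shows that
$$S\succeq\operatorname{diag}\big((I+A)^{-1},0\big),\qquad S\succeq\operatorname{diag}(0,1/q).$$

The first inequality gives (8) and $\langle P,S\rangle\ge n-k$. Taking the inner product of (10) with $S$ gives $n+1=\langle P,S\rangle+\nu$. Hence $\nu\le1+k$, and
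$$\Psi(V,\mu)=\nu+1+\log\det M-(f(x)-f^*)/\mu.\tag{11}$$

The second inequality gives $s_v\ge q^{-1/2}$, and so $q\le\frac\gamma2\sqrt q$. Thus $q\le\beta/(2\mu)$, and every eigenvalue of $A$ is at most $qD^2\le\beta D^2/(2\mu)$.

Fischer's inequality gives $\det M\le q\det(I+A)$. For $t\ge0$ we also have
$$\log(1+t)\le\frac t{1+t}\big(1+\log(1+t)\big),$$
which is equivalent to $\log(1+t)\le t$. Applying this to the eigenvalues of $A$ and substituting in (11) proves (9).

If $V=\{x\}$, then $M=\operatorname{diag}(I,q)$, $q=\beta/(2\mu)$ and $\nu=1$, so the last claim follows from (11). ∎

The next lemma converts a large value of $k$ into a large local Gaussian width. It loses no factor depending on the number of stored points, which allows the algorithm to keep all of them.

**Lemma 5.** Let $b_1,\dots,b_N\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_N\ge0$. Put $A=\sum_i\lambda_ib_ib_i^\top$ and $k=\operatorname{tr}(A(I+A)^{-1})$. Suppose that $\tau_i:=b_i^\top(I+A)^{-1}b_i\le1$ for all $i$. Then the zonotope $\mathcal Y=\{\sum_i\theta_i\lambda_ib_i:|\theta_i|\le1\}$ satisfies
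$$\mathbb E\Big[\Big(\max_{y\in\mathcal Y,\ \|y\|\le\sqrt k/2}\langle\xi,y\rangle\Big)^2\Big]\ge\frac{k^2}{16}.$$

*Proof.* Assume $k>0$, and let $\psi(t)=\log\cosh t$. Then
$$|\psi'|\le1,\qquad1\ge\psi''=e^{-2\psi}\ge1-2\psi,\qquad\psi(t)\le t\psi'(t)\le2\psi(t).\tag{12}$$
The last inequality holds because $\psi'=\tanh$ is odd and is concave on $[0,\infty)$.

Define
$$h(w)=\sum_i\lambda_i\psi(\langle b_i,w\rangle),\qquad F(\xi)=\min_w\big\{h(w)+\tfrac12\|w-\xi\|^2\big\}.$$
The minimizer $w=w(\xi)$ solves $w+\nabla h(w)=\xi$, and it is smooth in $\xi$ by the implicit function theorem. Put $y=\nabla h(w)\in\mathcal Y$ and $B=\nabla^2h(w)\preceq A$. Then
$$F(\xi)=h(w)+\tfrac12\|y\|^2,\qquad\nabla F(\xi)=y,\qquad\nabla^2F(\xi)=B(I+B)^{-1}.$$
Since $\sum_i\lambda_i\tau_i=k$ and $0\le\tau_i\le1$, the inequalities (12) give
$$\operatorname{tr}\nabla^2F(\xi)\ge\operatorname{tr}\big(B(I+A)^{-1}\big)=\sum_i\lambda_i\tau_i\psi''(\langle b_i,w\rangle)\ge k-2F(\xi),$$
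$$\langle\xi,\nabla F(\xi)\rangle=\langle w,y\rangle+\|y\|^2\le2F(\xi).$$
By Gaussian integration by parts, the two left-hand sides have the same expectation. Therefore $k\le4\,\mathbb EF(\xi)$.

Let $t=\sqrt k/2$, and let $W\ge0$ be the maximum in the statement. Since $\mathcal Y$ is convex and contains $0$, we have $\langle\xi,y\rangle\le\max\{t,\|y\|\}\,W/t$. Also, $h(w)\le\langle w,y\rangle$ by (12). It follows that
$$F(\xi)\le\langle\xi,y\rangle-\tfrac12\|y\|^2\le\frac{t^2}2+\frac{W^2}{2t^2}.$$
Thus $k\le k/2+8\,\mathbb EW^2/k$, which is the claim. ∎

### 3.3 The complexity bound

**Theorem 3 (The local dimension bound).** There is a universal constant $C_0$ with the following property. Let $d\ge1$ and $\epsilon>0$, and let $T\ge C_0\,d\log(2+d\beta D^2/\epsilon)$ be an integer. Suppose that
$$\dim_{\sqrt{\Delta/\beta}}(\mathcal L_\Delta\cap\operatorname{conv}V)\le d\tag{13}$$
for every $\Delta\ge\epsilon$ and every set $V$ of at most $T$ answers of the LOO. Then Algorithm 1 returns a point $x\in\mathcal K$ with $f(x)-f^*\le\epsilon$ after at most $T$ LOO calls.

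*Proof.* Let $\mu_0$ be the initial value of $\mu$. Smoothness, the choice of $v_0$ and convexity give $f(v_0)-f^*\le\mu_0\le\beta D^2/2$. In every iteration, $f(x)-f^*\le g$. Hence any returned point is $\epsilon$-optimal.

Suppose the algorithm has not stopped after $T-1$ iterations of the loop, and set $\bar k=544d$. We show by induction that the following hold in each of the first $T$ iterations:

1. $8\mu\bar k>\epsilon$.
2. Some $x'\in\operatorname{conv}V$ satisfies $f(x')-f^*\le8\mu\bar k$.
3. $k\le\bar k$.

Properties 1 and 2 hold initially, and adding a point preserves them. If $\mu$ is halved in an iteration where property 3 holds, then Lemma 4 gives
$$\max\{\epsilon,f(x)-f^*\}\le g\le2\mu\nu\le4\mu\bar k,\tag{14}$$
and $g>\epsilon$. So properties 1 and 2 hold for $\mu/2$, with $x'=x$.

It remains to derive property 3 from the other two. Suppose $k>\bar k$, so that $\nu\le2k$. Let
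$$\mathcal Z:=\Big\{\tfrac12\sum_v\theta_vp_v(v-x):|\theta_v|\le1\Big\}.$$
This set is symmetric, and $x+\mathcal Z\subseteq\operatorname{conv}V$. Indeed, with $\bar\theta=\sum_vp_v\theta_v$, the corresponding weights $p_v(1+(\theta_v-\bar\theta)/2)$ are nonnegative and sum to one.

Put $r_0=\sqrt k/(2\gamma)$, so that $r_0^2=\mu k/(8\beta)$, and take $z\in\mathcal Z$ with $\|z\|\le r_0$. Applying (4) with $u=x'$ gives $f(x)\le f(x')+2\mu\nu$. Applying it with $u=x-z$ gives $\langle\nabla f(x),z\rangle\le2\mu\nu$. By smoothness,
$$f(x+z)-f^*\le8\mu\bar k+4\mu\nu+\tfrac\beta2r_0^2\le17\mu k=:\Delta.$$
Here $\Delta>\epsilon$ by property 1, and $r_0\le\sqrt{\Delta/\beta}$.

Now apply Lemma 5 with $b_v=(v-x)/s_v$ and $\lambda_v=\gamma p_vs_v/2$. Its hypothesis is (8), and its zonotope is $\gamma\mathcal Z$. Since $|V|\le T$, condition (13) yields
$$d\ge\frac\beta\Delta\,\mathbb E\Big[\Big(\max_{z\in\mathcal Z,\,\|z\|\le r_0}\langle\xi,z\rangle\Big)^2\Big]\ge\frac\beta{17\mu k}\cdot\frac{k^2}{16\gamma^2}=\frac k{544}.$$
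This contradicts $k>\bar k$ and completes the induction.

We now count iterations. Suppose the first $T-1$ iterations contain $N_+$ additions and $N_-$ halvings, and put $X=4\bar k\beta D^2/\epsilon$. By property 1, the value of $\mu$ in iteration $T$ satisfies
$$\mu_0/\mu\le\beta D^2/(2\mu)\le X.$$
Hence $N_-\le\log_2X$.

Each addition increases $\Psi$ by at least $1/5$, by Lemma 3. A halving increases $\gamma$, so using the old weights in (3), together with (14), gives
$$\Psi(V,\mu/2)\ge\Psi(V,\mu)-\frac{f(x)-f^*}\mu\ge\Psi(V,\mu)-4\bar k.$$
By Lemma 4, the initial potential is at least $1+\log(\beta/(2\mu_0))$. Comparing this with (9) in iteration $T$, we obtain
$$\frac{N_+}5\le4\bar kN_-+1+\log X+\bar k\big(2+\log(1+X)\big).$$
Therefore $T=N_++N_-+1\le C_1d\log(2+d\beta D^2/\epsilon)$ for a universal constant $C_1$. Taking $C_0>C_1$ gives a contradiction. So the loop stops within $T-1$ iterations, and the initialization uses one more call. ∎

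**Remark 1 (computing the correction step).** For fixed $p$, regard the matrix in (10) as a function $M(s)$ of the numbers $s_v$. The map $s_v\mapsto(\tilde v^\top M(s)^{-1}\tilde v)^{1/2}$ contracts the metric $\max_v|\log(s_v/s_v')|$ by a factor $1/2$, as in [3]. Its fixed point gives the inner minimum in (3) and its gradient in $p$. Apart from evaluations of $f$ and $\nabla f$, this computation uses only the Gram matrix of the stored points.

## 4 Optimal Rates and Weak Proximal Oracles

In the nonsmooth case we run Algorithm 1 with tolerance $\epsilon/2$ on the Moreau envelope
$$f_\beta(x):=\min_u\big\{f(u)+\tfrac\beta2\|u-x\|^2\big\},\qquad\beta:=G^2/\epsilon.\tag{15}$$
This function is convex and $\beta$-smooth, and evaluating it does not involve $\mathcal K$. The subgradient inequality gives $f-\epsilon/2\le f_\beta\le f$ on $\mathcal K$. The output is therefore $\epsilon$-optimal for $f$.

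### 4.1 Matching the sparsity bound

**Theorem 4.** There is a universal constant $c$ with the following property. Let $\mathcal Q$ be a compact convex set of diameter $D$, and put $\Lambda=\log(3+D/r_\epsilon)$. In both regimes, and for every $\mathcal K\subseteq\mathcal Q$, Algorithm 1 finds an $\epsilon$-optimal point within
$$\Big\lceil c\,\Lambda^2\operatorname{car}\Big(\mathcal Q,\frac{r_\epsilon}{\sqrt{c\Lambda}}\Big)\Big\rceil$$
LOO calls. The algorithm does not know $\mathcal Q$.

*Proof.* The reduction (15) preserves $r_\epsilon$, so it suffices to treat the smooth case. Let $c\ge3$, and put
$$\rho=r_\epsilon/\sqrt{c\Lambda},\qquad m=\operatorname{car}(\mathcal Q,\rho),\qquad T=\lceil cm\Lambda^2\rceil.$$
For $\Delta\ge\epsilon$ we have $\sqrt{\Delta/\beta}\ge r_\epsilon/\sqrt2\ge\rho$. Since $\operatorname{car}(\mathcal K,\rho)\le m$, Lemma 1(c) verifies (13) with
$$d=32m\log(2T)+\frac{4T}{c\Lambda}.$$
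By (2), $m\le1+c\Lambda e^{2\Lambda}$. Also, $\beta D^2/\epsilon\le2e^{2\Lambda}$. Hence both $\log(2T)$ and $\log(2+d\beta D^2/\epsilon)$ are at most $c'\Lambda\log c$, for a universal constant $c'$ that does not depend on $c$. Consequently,
$$C_0\,d\log\Big(2+\frac{d\beta D^2}\epsilon\Big)\le C_0\,\frac{32c'^2\log^2c+4c'\log c}{c}\,T.$$
The right-hand side is at most $T$ when $c$ is large enough, and Theorem 3 applies. ∎

Theorems 1 and 4 show that, up to logarithms, the only worst-case obstruction over the convex subsets of a given set is the number of points needed to represent a solution.

### 4.2 Weak proximal oracles and quadratic growth

**Theorem 5 (A WPO for every convex set).** Let $\delta\ge1$, $\epsilon>0$ and $y\in\mathbb R^n$. With $O(\delta\log(2+\delta D^2/\epsilon))$ LOO calls, one can deterministically find $x\in\mathcal K$ such that
$$\|x-y\|^2\le\max\big\{\|z-y\|^2,\ \operatorname{dist}(y,\mathcal K)^2+\epsilon\big\}$$
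simultaneously for all $z\in\mathcal K$ with $\delta(z)\le\delta$. In particular, this is a WPO with additive error $\epsilon$ for every problem whose minimizers satisfy $\delta(x^*)\le\delta$.

*Proof.* Take $f(x)=\|x-y\|^2$, $\beta=2$ and $d=59\delta$. Let $T$ be the smallest integer allowed in Theorem 3. Run Algorithm 1 for at most $T$ calls, and return the point closest to $y$ among $v_0$ and the iterates.

Fix $z$ with $\delta(z)\le\delta$, and put $\epsilon_z=\max\{\epsilon,f(z)-f^*\}$. For $\Delta\ge\epsilon_z$, the set $\mathcal L_\Delta$ contains $z$, and by strong convexity its diameter is at most $2\sqrt\Delta$. Lemma 1(b) then bounds the left side of (13) by $4(1+2\sqrt2)^2\delta\le d$.

By Theorem 3, the run with tolerance $\epsilon_z$ stops within $T$ calls. The tolerance affects only the stopping tests, so that run is an initial part of ours. Hence $f(x)\le f^*+\epsilon_z$. ∎

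**Theorem 6 (Quadratic growth).** Suppose that $f$ has $\alpha$-quadratic growth, and that $\delta(x^*)\le\delta$ for all $x^*\in\mathcal X^*$, where $\delta\ge1$. Without knowing $\alpha$ or $\delta$, Algorithm 1 finds an $\epsilon$-optimal point within $O(d\log(2+dD^2/r_\epsilon^2))$ LOO calls, where
$$d=\min\{n,\kappa\delta\}\quad\text{in the smooth case},$$
$$d=\min\Big\{n,\ \delta\Big(1+\frac{G^2}{\alpha\epsilon}\Big)\Big\}\quad\text{in the nonsmooth case}.$$

*Proof.* In the smooth case, every point of $\mathcal L_\Delta$ is within distance $\sqrt{2\Delta/\alpha}$ of $\mathcal X^*$. Lemma 1(a,b) bounds the left side of (13) by $\min\{n,4(1+\sqrt{2\kappa})^2\delta\}$.

In the nonsmooth case, let $\Delta\ge\epsilon/2$. Every $\Delta$-optimal point for $f_\beta$ is $2\Delta$-optimal for $f$, so it is within distance $2\sqrt{\Delta/\alpha}$ of $\mathcal X^*$. The bound becomes $\min\{n,4(1+2\sqrt{\beta/\alpha})^2\delta\}$, with $\beta=G^2/\epsilon$.

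Theorem 3 gives both claims. ∎

**Remark 2 (counting gradients).** In the smooth case, one can avoid corrective minimizations of $f$ by using Theorem 5 inside the weak proximal gradient method of [6, Section 4.1]. An error $\eta$ in squared distance adds $\alpha^2\eta/(8\beta)$ to its one-step inequality, whose contraction factor is $1-\alpha/(4\beta)$. The accumulated error is at most $\alpha\eta/2$. Taking $\eta=\epsilon/\alpha$ gives $O(\kappa\log(1/\epsilon))$ gradient calls and $\tilde O(\kappa\delta)$ LOO calls.

## Appendix: Proof of Lemma 1

Fix $x\in\mathcal S$, and let $W=\max\{\langle\xi,y-x\rangle:y\in\mathcal S,\ \|y-x\|\le r\}\ge0$. We bound $\mathbb EW^2/r^2$.

If $\Pi_1,\dots,\Pi_N$ are orthogonal projectors of rank at most $m$, then Jensen's inequality and $\mathbb E\exp(\|\Pi_i\xi\|^2/4)\le2^{m/2}$ give
$$\mathbb E\max_i\|\Pi_i\xi\|^2\le4\log(2^{m/2}N).\tag{16}$$

(a) This follows from $W\le r\|\xi\|$.

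(b) Choose $z$ with $\|x-z\|\le\rho$ and $\delta(z)\le\delta$. Both $y-z$ and $x-z$ lie in $\mathcal T(z)$ and have norm at most $r+\rho$. Let $W_z(\xi)$ be the maximum in the definition of $\delta(z)$. Then $W\le(r+\rho)(W_z(\xi)+W_z(-\xi))$, and the claim follows.

(c) Let $m=\operatorname{car}(\mathcal K,\rho)$. Write $y=y'+e$, where $y'\in\operatorname{conv}U$ for some $U\subseteq V$ with $|U|\le m$, and $\|e\|\le\rho$. Let $\Pi_U$ be the projector onto the span of $U-x$. The vector $y'-x$ lies in this span and has norm at most $2r$. The vector $e$ lies in the span of $V-x$. Hence
$$W\le2r\max_U\|\Pi_U\xi\|+\rho\|\Pi_V\xi\|.$$
There are at most $T^m$ sets $U$, and $\mathbb E\|\Pi_V\xi\|^2\le T$. Squaring and using (16) proves the claim.

(d) Dudley's inequality [22, Chapter 8] bounds $\mathbb EW$ by a universal constant times $\int_0^r\sqrt{\log N(\eta)}\,d\eta$, where $N(\eta)$ is the covering number at radius $\eta$ of the set of admissible points $y$. Since $a<2$, this gives $(\mathbb EW)^2\le C_aR^ar^{2-a}$. Also, $W$ is $r$-Lipschitz in $\xi$, so the Gaussian Poincaré inequality gives $\operatorname{Var}W\le r^2$.

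(e) Every $y\in\mathcal S$ satisfies $\langle\nabla f(x^*),y-x^*\rangle\le\Delta$, and this affine function is nonnegative on $V$. So any convex representation of $y$ puts total weight at most $\tau=\min\{1,\Delta/\sigma\}$ on $V\setminus\mathcal A$. Let $\Pi$ be the projector onto $\mathcal A-x^*$. Applying this observation to both $y$ and $x$ gives
$$W\le r\|\Pi\xi\|+2\tau\max_{v\in V}\big|\langle\xi,(I-\Pi)(v-x^*)\rangle\big|.$$
By (16), $\mathbb EW^2\le2r^2m+32\tau^2D^2\log(2T)$. The claim follows from $\tau^2\le\Delta/\sigma$ and $r^2=\Delta/\beta$. ∎
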